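# Temporal readout of transient dynamics in the Hopfield model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Above its storage capacity, a Hopfield network moves toward a cued memory and then drifts away. This transient retrieval has been measured by the best overlap reached at a single time. We ask how much more can be read from the time course. We take the standard network, with tanh neurons, Hebbian weights, random binary patterns and a random binary cue, and apply one linear temporal filter to each neuron's own activity. We prove that, in the large-network limit, such filters reproduce to any accuracy every local algorithm, meaning any fixed sequence of multiplications by the weight matrix and odd Lipschitz single-neuron operations. This holds in continuous time at any gain, if the cue is a sufficiently brief exponential pulse. It also holds in discrete time at sufficiently low gain, if the cue is the initial condition. Consequently, at every load $\alpha<1$, a filter recovers all but an arbitrarily small fraction of a memory from a good enough cue. At $\alpha=0.3$, two filters recover two different memories from one transient. The filters do not depend on the network size or on the stored patterns. Their weights are large, however, so they require precise recordings.

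## I. Introduction

A Hopfield network stores $P$ patterns in the Hebbian connections among $N$ neurons [1]. Equilibrium theory predicts that stable retrieval fails once the load $\alpha=P/N$ exceeds about $0.14$ [2]. Clark [3] used dynamical mean-field theory to show that overloaded graded-activity networks still retrieve transiently. That work summarizes the effect by transient-recovery curves, which give the largest normalized overlap along a trajectory. It identifies an optimal readout time and attributes the effect to slow regions of the energy landscape.

A transient-recovery curve judges a trajectory by its best snapshot. A downstream circuit, however, receives the whole time course, and it can weight early and late activity differently. We therefore ask how well a memory can be recovered when the network is left as it is and the snapshot is replaced by a linear filter over time.

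One might expect a modest improvement. The filter sees one neuron at a time, treats all neurons alike, and has no access to the weights. All nonlinear processing must come from the network, which only descends its energy. By contrast, the known ways of improving retrieval above capacity change the neurons, the synapses or the update rule [4–8].

We find that the filter can match any algorithm built from finitely many multiplications by the weights and odd Lipschitz operations within neurons. The reason is that the activity expands in vectors indexed by rooted trees. These vectors span all such algorithms, and their time courses are linearly independent, so a filter can select any combination of them.

We prove this for pairwise interactions, tanh neurons, and binary patterns and cues. We treat two ways of presenting the cue: a brief pulse at arbitrary gain, and an initial condition for the discrete-time dynamics at low gain. In both, a filter can return the memory almost perfectly from samples during which the network state has barely turned away from the cue. Earlier work and the limits of the result are reviewed in the Discussion.

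## II. Hopfield model and readouts

### A. Pattern and cue statistics

We store $P=\lfloor\alpha N\rfloor$ independent uniform patterns $\xi^\mu\in\{\pm1\}^N$. As in Ref. [3], the weights include their diagonal, and we set

$$
J=\frac1N\sum_{\mu=1}^P\xi^\mu(\xi^\mu)^T,\qquad \phi=\tanh,\qquad \beta=\frac g{\sqrt\alpha},
$$

where $g>0$ is the gain. Functions act on vectors coordinatewise, and $\circ$ denotes the coordinatewise product.

The cue $s\in\{\pm1\}^N$ overlaps a fixed number $k$ of condensed patterns. Fix $m_1,\dots,m_k>0$ with $\sum_\mu m_\mu\le1$. Independently for each $i$, the bit $s_i$ is copied from $\xi_i^\mu$ with probability $m_\mu$, and is otherwise a fair sign. For $k=1$, this amounts to flipping each bit of the pattern with probability $(1-m_1)/2$.

### B. Presenting the cue

Fix any cue amplitude $a>0$.

**Pulse.** The network starts at rest and receives an exponentially decaying current:

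$$
\partial_tx=-x+\beta J\phi(x)+\frac a\kappa e^{-t/\kappa}s,\qquad x(0)=0. \tag{1}
$$

The gain is arbitrary and fixed, and the duration $\kappa$ is the small parameter. As $\kappa\to0$, the pulse sets up the initial condition $x=as$.

**Release.** The network starts at the cue and follows the discrete-time dynamics of Ref. [3]:

$$
x(t+1)=r\,x(t)+\Delta t\,\beta J\phi(x(t)),\qquad x(0)=as,\qquad r=1-\Delta t. \tag{2}
$$

The step $\Delta t\in(0,1)$ is arbitrary and fixed, and $g$ is the small parameter.

### C. Filters and local algorithms

A *filter* consists of finitely many times $t_j$ and real weights $w_j$. Its output is

$$
\hat v_i=\sum_jw_j\,\phi(x_i(t_j)). \tag{3}
$$

A snapshot is a filter with one term.

A vector is *local* if it is obtained from $s$ by finitely many operations of two kinds:

1. multiplication by $J$;
2. coordinatewise application of an odd Lipschitz function $\psi:\mathbb R^n\to\mathbb R$ to $n$ vectors already obtained.

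These are the sign-symmetric general first-order methods of Ref. [9]. They allow nonmonotonic neurons, internal variables and time-dependent rules.

Throughout, a vector means a sequence of random vectors indexed by $N$. All times, weights, coefficients and functions are deterministic and independent of $N$.

Write $\langle v,v'\rangle=N^{-1}\sum_iv_iv_i'$ and $|v|_N^2=\langle v,v\rangle$. Let $\|\cdot\|_p$ be the $L^p$ norm of a random variable. The standard tail bound for the norm of a random sign matrix [10] gives a constant $L=L(\alpha)$ such that the event $\Omega=\{\|J\|_{\rm op}\le L\}$ has probability tending to one, and

$$
\limsup_{N}\big\|\,\|J\|_{\rm op}\big\|_p\le L\quad\text{for every }p<\infty. \tag{4}
$$

We measure errors in the seminorm

$$
\|v\|=\limsup_{N\to\infty}\big(\mathbb E\,[\,|v|_N^2\,1_\Omega]\big)^{1/2},
$$

for which $\|Jv\|\le L\|v\|$. If $\|\hat v-\xi^\mu\|\le\delta$, the expected fraction of wrong signs in $\hat v$ is asymptotically at most $\delta^2$.

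## III. Tree expansion of the transient

### A. Approach

The derivation has three steps.

1. A cavity argument shows that tree vectors span all local vectors.
2. A Taylor expansion writes the activity as a sum of tree vectors, each multiplied by a deterministic time course.
3. An algebraic argument shows that these time courses are linearly independent.

We first absorb the signs of the cue. Let $W=\operatorname{diag}(s)J\operatorname{diag}(s)$, and write $s\circ x=u\mathbf 1+y$, where $u$ is the response of an uncoupled neuron. Since $\phi$ is odd, $s\circ\phi(x)=\phi(u+y)$. In both protocols $y(0)=0$.

**Pulse.** In the rescaled time $\theta=t/\kappa$, with $\epsilon=\kappa\beta$ and $u(0)=0$,

$$
u'=-\kappa u+ae^{-\theta},\qquad y'=-\kappa y+\epsilon W\phi(u+y). \tag{5}
$$

**Release.** With $\theta=t$ and $\epsilon=\beta\Delta t$,

$$
u(\theta)=ar^\theta,\qquad y(\theta+1)=ry(\theta)+\epsilon W\phi\big(u(\theta)+y(\theta)\big). \tag{6}
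$$

### B. Tree vectors

Let $\tau=[\tau_1,\dots,\tau_d]$ be the unordered rooted tree whose root carries the subtrees $\tau_1,\dots,\tau_d$. Let $|\tau|$ be its number of vertices. The case $d=0$ is the single vertex $\bullet$. Define

$$
H_\bullet=\mathbf 1,\qquad H_\tau=(WH_{\tau_1})\circ\cdots\circ(WH_{\tau_d}).
$$

The linear span of these vectors is the smallest space that contains $\mathbf 1$ and is closed under $W$ and coordinatewise products.

**Lemma 1 (completeness).** *Each $\|H_\tau\|$ is finite. If $v$ is local, then $s\circ v$ is a limit in $\|\cdot\|$ of finite linear combinations of tree vectors.*

The proof is in Appendix A.

### C. Expansion of the activity

Define time courses recursively by

$$
e_\tau=\phi^{(d)}(u)\prod_{i=1}^dc_{\tau_i},\qquad c_\tau(0)=0, \tag{7}
$$

with $c_\tau'=-\kappa c_\tau+e_\tau$ for the pulse and $c_\tau(\theta+1)=rc_\tau(\theta)+e_\tau(\theta)$ for release. Define the symmetry factor $\sigma_\tau=\prod_jn_j!\,\prod_i\sigma_{\tau_i}$, where the $n_j$ are the multiplicities of the distinct trees among $\tau_1,\dots,\tau_d$.

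**Lemma 2 (expansion).** *Fix $K\ge1$ and a bounded range of $\theta$. There is a constant $C$ such that, for all small $\epsilon$,*

$$
\Big\|\phi(u+y)-\sum_{|\tau|\le K}\frac{\epsilon^{|\tau|-1}}{\sigma_\tau}\,e_\tau(\theta)H_\tau\Big\|\le C\epsilon^K. \tag{8}
$$

*Proof.* Call the sum $\phi_K$, and put

$$
y_K=\sum_{|\tau|\le K}\frac{\epsilon^{|\tau|}}{\sigma_\tau}\,c_\tau\,WH_\tau .
$$

Then $y_K$ solves Eq. (5) or (6) exactly when $\phi(u+y)$ is replaced by $\phi_K$.

Expand $\phi(u+y_K)$ in powers of $y_K$ through degree $K-1$. Each multiset $\{\tau_1,\dots,\tau_d\}$ occurs in $d!/\prod_jn_j!$ orders, so the terms of order less than $\epsilon^K$ sum to $\phi_K$. All derivatives of tanh are bounded. The other terms and the Taylor remainder therefore satisfy

$$
|\phi(u+y_K)-\phi_K|_N\le C\epsilon^K\mathcal H,\qquad \mathcal H=\sum_{|\tau|\le K^2+1}|H_\tau|_N .
$$

Since $\phi$ is 1-Lipschitz, $|\phi(u+y)-\phi_K|_N\le|y-y_K|_N+C\epsilon^K\mathcal H$. On $\Omega$, the continuous or discrete Grönwall inequality then gives $|y-y_K|_N\le C\epsilon^{K+1}\mathcal H$. Lemma 1 bounds the second moment of $\mathcal H1_\Omega$. ∎

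### D. Independence of the time courses

The same function $\phi$ sits at every vertex of every tree, and nothing in the protocols is tuned. The time courses could therefore satisfy hidden linear identities. We now rule this out.

Let $\mathbb F$ be the field of quotients of finite sums $\sum_jp_j(u)e^{b_ju}$, where the $p_j$ are real polynomials and the $b_j$ are real. It contains tanh, and it is closed under differentiation and under $h(u)\mapsto h(ru)$. Its elements are meromorphic on $\mathbb C$. Each has a limit in $[-\infty,\infty]$ as $u\to0^+$ and as $u\to+\infty$.

**Pulse.** Set $\kappa=0$ in the equations for $u$ and $c_\tau$, so that $u=a(1-e^{-\theta})$. Regard $\chi_\tau=c_\tau$ as a function of $u\in(0,a)$, and define

$$
f_d(u)=\frac{\phi^{(d)}(u)}{a-u},\qquad \nabla h=\frac{dh}{du}.
$$

**Release.** Regard $\chi_\tau=c_\tau/u$ as a function of $u\in\{a,ar,ar^2,\dots\}$, and define

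$$
f_d(u)=\frac{u^{d-1}\phi^{(d)}(u)}{r},\qquad \nabla h(u)=h(ru)-h(u).
$$

In both cases, the recursion for $c_\tau$ becomes

$$
\nabla\chi_\tau=f_d\prod_{i=1}^d\chi_{\tau_i}. \tag{9}
$$

In both cases, the Laurent series at zero shows that the only $h\in\mathbb F$ with $\nabla h=0$ are the constants.

**Lemma 3.** *If a finite real linear combination $\sum_d\gamma_df_d$ equals $\nabla h$ for some $h\in\mathbb F$, then every $\gamma_d$ is zero.*

Appendix B deduces this from the poles of tanh.

**Lemma 4 (independence).** *The functions $e_\tau(\theta)$ are linearly independent over $\mathbb R$, both for release and for the pulse at $\kappa=0$.*

*Proof.* Fix $K$. For each tree with $|\tau|\le K$, introduce an indeterminate $X_\tau$ of weight $|\tau|$. Call a polynomial $G\in\mathbb F[X]$ a *relation* if $G(u,\chi(u))=0$ at all but finitely many points $u$ of the trajectory. Relations form a vector space over $\mathbb F$. No nonzero element of $\mathbb F$ is a relation, because it has finitely many zeros in $[0,a]$.

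We show that the only relation is zero. This suffices: by Eq. (7), $e_\tau$ is a nonzero element of $\mathbb F$ times the monomial $\prod_i\chi_{\tau_i}$, and different trees give different monomials.

Define the derivations

$$
D_d=\sum_{\substack{\tau=[\tau_1,\dots,\tau_d]\\|\tau|\le K}}X_{\tau_1}\cdots X_{\tau_d}\,\frac{\partial}{\partial X_\tau}.
$$

Each lowers weight by one. By Eq. (9), if $G$ is a relation, then so is

$$
\mathcal TG=
\begin{cases}
\partial_uG+\sum_df_dD_dG&\text{(pulse)},\\[2pt]
G\big(ru,\;(X_\tau+f_d(u)\prod_iX_{\tau_i})_\tau\big)-G(u,X)&\text{(release)}.
\end{cases}
$$

Suppose there is a nonzero relation. Write it as $G=G_n+G_{n-1}+\cdots$, where $G_j$ has weight $j$ and $G_n\ne0$. Choose $G$ with $n$ as small as possible and, subject to that, with as few monomials in $G_n$ as possible. Then $n\ge1$. Rescale $G$ so that one coefficient of $G_n$ equals one.

The weight-$n$ part of $\mathcal TG$ is $\nabla G_n$, with $\nabla$ acting on coefficients. It has fewer monomials than $G_n$, so minimality forces $\mathcal TG=0$. Thus $G_n$ has constant coefficients. The weight-$(n-1)$ part of $\mathcal TG=0$ now reads

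$$
\nabla G_{n-1}+\sum_df_d\,D_dG_n=0 .
$$

Applying Lemma 3 to the coefficient of each monomial gives $D_dG_n=0$ for every $d$.

The derivations that annihilate $G_n$ are closed under commutators, and they include $D_0=\partial/\partial X_\bullet$. Let $\tau=[\tau_1,\dots,\tau_d]$, and suppose they include each $\partial/\partial X_{\tau_i}$. Taking the commutator of $D_d$ with these $d$ operators in turn differentiates its coefficients. Only the term indexed by $\tau$ survives, leaving a nonzero multiple of $\partial/\partial X_\tau$.

By induction on $|\tau|$, every partial derivative of $G_n$ vanishes. This contradicts $n\ge1$. ∎

## IV. Results

### A. Filters reproduce every local algorithm

**Theorem 1.** *Fix $\alpha>0$, $a>0$ and the cue statistics of Sec. II A. Let $v$ be a local vector and let $\delta>0$.*

*(i) Pulse. Fix any $g>0$. There are numbers $\theta_1,\dots,\theta_M>0$ such that, for every sufficiently small $\kappa$, some filter at the times $\kappa\theta_j$ satisfies $\|\hat v-v\|\le\delta$.*

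*(ii) Release. Fix any $\Delta t\in(0,1)$. There are integer times $t_1,\dots,t_M$ such that, for every sufficiently small $g$, some filter at these times satisfies $\|\hat v-v\|\le\delta$.*

*Conversely, in either protocol and for all parameter values, every filter output is a limit of local vectors.*

*Proof.* By Lemma 1, choose $K$ and coefficients $b_\tau$ with

$$
\Big\|s\circ v-\sum_{|\tau|\le K}b_\tau H_\tau\Big\|\le\frac\delta2 .
$$

Let $M$ be the number of trees with at most $K$ vertices. By Lemma 4, there are $M$ times at which the square matrix $(e_\tau(\theta_j))$ is invertible. For release, this matrix does not depend on $g$. For the pulse, it is continuous in $\kappa$ and invertible at $\kappa=0$, so its inverse is bounded for small $\kappa$.

Choose the weights to solve

$$
\sum_jw_j\,e_\tau(\theta_j)=\sigma_\tau b_\tau\,\epsilon^{1-|\tau|},\qquad|\tau|\le K. \tag{10}
$$

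Then $\sum_j|w_j|=O(\epsilon^{1-K})$, and Lemma 2 gives

$$
\Big\|s\circ\hat v-\sum_{|\tau|\le K}b_\tau H_\tau\Big\|=O(\epsilon^{1-K})\,O(\epsilon^K)=O(\epsilon).
$$

This proves (i) and (ii).

For the converse, Eq. (2) is itself a local algorithm, and so is the Euler scheme for Eq. (1). On $\Omega$, the vector field of Eq. (1) is $(1+\beta L)$-Lipschitz, so this scheme converges in $|\cdot|_N$ uniformly in $N$. ∎

The sampling times depend on the target only through $K$. One recording therefore serves any finite list of targets. The theorem also gives, in either protocol,

$$
\inf_{\text{filters},\ \epsilon>0}\|\hat v-\xi^\mu\|=\inf_{v\text{ local}}\|v-\xi^\mu\|. \tag{11}
$$

Thus the best recovery by a filter equals the best recovery by any local algorithm on the same weights, at every load and for every cue quality.

### B. Retrieval above capacity

Appendix C shows that a standard convex decoder makes the right side of Eq. (11) vanish in an explicit region. To describe the region, let $Z$ be a standard Gaussian variable. Let $\rho=\rho(Z)\ge0$ satisfy $\mathbb E\rho=1$, $\mathbb E\rho^2<\infty$ and $\mathbb E[Z\rho]>0$. With $\nu$ ranging over the condensed patterns, define

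$$
\alpha_\mu(\rho)=\frac{m_\mu^2\,(\mathbb E[Z\rho])^2}{1-\sum_{\nu<\mu}m_\nu^2-2\sum_{\nu\ge\mu}m_\nu^2+m_\mu^2\,\mathbb E[\rho^2]\prod_{\nu>\mu}(1+m_\nu^2/m_\mu^2)}. \tag{12}
$$

**Theorem 2.** *Suppose that $m_1>\dots>m_k>0$ and that $\alpha<\min_\mu\alpha_\mu(\rho)$ for some such $\rho$. Let $\delta>0$. For every sufficiently brief pulse at any fixed gain, and for release at every sufficiently low gain, there are $k$ filters of the same trajectory with*

$$
\|\hat v^\mu-\xi^\mu\|\le\delta,\qquad\mu=1,\dots,k.
$$

*Proof.* By Appendix C, each condensed pattern is a limit of local vectors. Apply Theorem 1. ∎

Three cases illustrate the result.

**Noisy cue.** For $k=1$ and $\rho=\sqrt{2\pi}\max(Z,0)$, the condition is

$$
\alpha<\frac{\pi m_1^2}{2+2(\pi-2)m_1^2}. \tag{13}
$$

At $m_1=0.4$, the right side exceeds $0.21$. The overloaded network studied in Ref. [3] has $g=1.5$ and $\alpha=0.2$. Its response to a brief pulse therefore yields the memory to any accuracy, even when 30% of the cue bits are wrong.

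**High load.** For $k=1$ and $m_1\to1$, Eq. (12) tends to the squared correlation of $Z$ and $\rho$. Let clip denote truncation to $[-1,1]$. For $\rho=1+\operatorname{clip}(Z/B)$, this correlation tends to one as $B\to\infty$. Every load $\alpha<1$ thus tolerates a positive fraction of cue errors.

**Two memories.** Copy 60% of the cue from one pattern and 40% from another. With $\rho=\sqrt{2\pi}\max(Z,0)$, Eq. (12) gives $\alpha_1>0.35$ and $\alpha_2>0.305$. At $\alpha=0.3$, two filters recover both patterns from one transient. No single network state is close to both, since the patterns are nearly orthogonal.

### C. Energy landscape and readout time

Lemma 2 with $K=1$ gives $\|\phi(x)-\phi(u)s\|=O(\epsilon)$ throughout the sampling window. Each sample is therefore nearly a multiple of the cue, although a linear combination of the samples is nearly the memory.

The filtered retrieval does not need slow regions. In the release protocol with $\beta L<1$, the Hessian of the energy is proportional to $\operatorname{diag}\big(1/(1-\phi_i^2)\big)-\beta J$, which is positive definite on $\Omega$. The landscape is then a convex bowl whose only minimum is the silent state.

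Nor does it need a long wait. In the pulse protocol, all samples are taken by time $O(\kappa)$, an arbitrarily small fraction of the neuronal time constant.

## V. Discussion

### A. Historical methods

Expansions over rooted trees are classical in numerical analysis and in the theory of controlled differential equations [11]. Tree polynomials also underlie universality proofs for approximate message passing, where Lipschitz iterations are approximated by polynomial ones [12]. Lemma 1 is a statement of that type. We prove it directly because the cue is correlated with the weights.

The minimal-relation argument in Lemma 4 comes from differential and difference algebra. Related criteria establish the independence of iterated integrals [13] and of sums that do not telescope [14]. Here we apply that argument to the trees generated by a sigmoidal network, and we verify the criterion for tanh.

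The decoder in Appendix C is a penalized form of the linear program known in phase retrieval as PhaseMax [15], analyzed with a theorem of Oymak and Tropp [16]. We claim no novelty for decoding from the span of the patterns. The new statement is that the ordinary network, read through a filter, already performs this computation.

### B. Prior work on retrieval above capacity

Nonmonotonic overlap trajectories were found by Gardner, Derrida and Mottishaw and by Amari and Maginu [17]. Clark [3] developed the graded-activity theory from which our question arises. Later work prolongs or stabilizes the transient through short-term plasticity [4] or gating [5].

Other approaches use nonmonotonic neurons [6] or pseudoinverse weights, which store up to one pattern per neuron [7]. The closest in spirit is that of Meilijson and Ruppin [8], who showed for two iterations that a neuron's input history improves a Bayesian update rule. All of these change the network. Theorem 1 leaves it unchanged and covers local algorithms of any fixed depth.

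Linear readouts of transients are the basis of reservoir computing [18]. Its universality theorems approximate functionals of an input stream by choosing a reservoir from a large family. Recent work also constructs, for each continuous function on an interval, a recurrent network that approximates it better the longer it runs [19]. In our setting the network is given, and the objects approximated are algorithms acting on its own weights, uniformly in its size. For linear neurons, a filter gives only a polynomial in $J$ applied to the cue, as in Krylov methods. The nonlinearity supplies all the branching trees.

### C. Outlook

The cost of the readout is precision. The weights in Eq. (10) can be of order $\epsilon^{1-K}$, and we have no useful bound on $K$. Recording errors of root-mean-square size $\delta/\sum_j|w_j|$ add at most $\delta$ to the output error. This tolerance is independent of $N$, but it may be extremely small. The theorems describe what the transient contains, and they do not show that a biological circuit could extract it.

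Several cases remain untreated. We have not considered dense models, and graded cues such as the Gaussian ones of Ref. [3] must first be thresholded. The proof for release covers neither continuous time nor a fixed large gain. The loads in Theorem 2 are sufficient, and we do not claim that they are optimal.

The natural next question is how quickly retrieval improves with the number and precision of the samples. Given the correlation matrix $\boldsymbol C^\phi$ and the overlaps $\boldsymbol m$ at the sampling times, the least-squares filter is $(\boldsymbol C^\phi)^{-1}\boldsymbol m$. Both are order parameters of the theory in Ref. [3], so that theory could be used to study this tradeoff.

## Appendix A: Cavity proof of Lemma 1

Write $W=(AA^T+\Xi\Xi^T)/N$. The columns of $A$ are the $k$ vectors $s\circ\xi^\mu$ for the condensed patterns. The entries of $\Xi$ are independent fair signs, independent of $A$.

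For $\lambda\in[0,1]^N$, let $W_\lambda=W\operatorname{diag}(\lambda)$, so that $\lambda_j=0$ silences neuron $j$. An *expression* is a vector $v(\lambda)$ built from $\mathbf 1$ by finitely many linear combinations, coordinatewise products, coordinatewise sines and multiplications by $W_\lambda$. By induction, when $\lambda_j=0$, the coordinates $v_l$ with $l\ne j$ do not depend on row $j$ of $\Xi$.

We use two bounds. For every vector $z$,

$$
|(Wz)_j|\le\sqrt N\,\|W\|_{\rm op}\,|z|_N. \tag{A1}
$$

If $z_j=0$ and $z$ does not depend on row $j$ of $\Xi$, then for $p\ge2$,

$$
\|(Wz)_j\|_p\le C\sqrt p\;\big\|\,\|W\|_{\rm op}^{1/2}\,|z|_N\big\|_p. \tag{A2}
$$

To obtain Eq. (A2), apply Khintchine's inequality to row $j$ of $\Xi$ and the Cauchy–Schwarz inequality to row $j$ of $A$. Then use the fact that the squared Euclidean norms of $A^Tz$ and $\Xi^Tz$ sum to $Nz^TWz$.

**Step 1: continuity of the operations.** For a set $S$ of neurons, let $\partial_S=\prod_{i\in S}\partial/\partial\lambda_i$. For $\ell\ge0$ and $p\ge2$, define the seminorms

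$$
[v]_{\ell,p}=\limsup_N\ \sup_{\lambda,\;j,\;|S|\le\ell}N^{|S\setminus\{j\}|/2}\,\|\partial_Sv_j(\lambda)\|_p .
$$

The product rule, the chain rule and Hölder's inequality give, for $\ell\ge1$ and smooth $\psi$,

$$
[v\circ v']_{\ell,p}\le2^\ell\,[v]_{\ell,2p}\,[v']_{\ell,2p}, \tag{A3}
$$

$$
[\psi(v)]_{\ell,p}\le C_\ell\,\big(1+[v]_{\ell,2\ell p}\big)^\ell\,\max_{d\le\ell}\,[\psi^{(d)}(v)]_{0,2p}. \tag{A4}
$$

We claim also that

$$
[W_\lambda v]_{\ell,p}\le C_{\ell,p}\,[v]_{\ell+1,2p}. \tag{A5}
$$

Take any $B>[v]_{\ell+1,2p}$ and $N$ large. Summing over coordinates gives

$$
\big\|\,|\partial_Sv|_N\big\|_{2p}\le CBN^{-|S|/2}\qquad\text{for }|S|\le\ell+1 .
$$

For $|S|\le\ell$, we have

$$
\partial_S(W_\lambda v)_j=\sum_{i\in S}W_{ji}\,\partial_{S\setminus\{i\}}v_i+\sum_lW_{jl}\,\lambda_l\,\partial_Sv_l .
$$

We must bound the $L^p$ norm of each sum by $CBN^{-|S\setminus\{j\}|/2}$. For the first sum, this follows from $W_{jj}\le\alpha$ and $\|W_{ji}\|_{2p}\le CN^{-1/2}$ for $i\ne j$. For the second sum with $j\in S$, it follows from Eqs. (A1) and (4).

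Now consider the second sum with $j\notin S$. The term $l=j$ obeys the bound. For $l\ne j$, write

$$
\partial_Sv_l=\partial_Sv_l\big|_{\lambda_j=0}+\int_0^{\lambda_j}\partial_{S\cup\{j\}}v_l\,d\lambda_j .
$$

The first part contributes at most $CBN^{-|S|/2}$ by Eq. (A2). The second contributes at most $C\sqrt N\,BN^{-(|S|+1)/2}$ by Eq. (A1). This proves Eq. (A5).

It follows that every expression has finite seminorms. In particular, $\|H_\tau\|<\infty$.

**Step 2: tails.** Let $v$ be an expression that uses no products. We claim that

$$
[v]_{0,p}\le C_v\sqrt p\qquad\text{for all }p\ge2. \tag{A6}
$$

Let $R$ stand for a bound of the form $C(1+\|W\|_{\rm op})^C$, with $C$ depending on the expression. Every subexpression $v'$ satisfies $|v'|_N\le R$.

Let a bar denote evaluation at $\lambda_j=0$, and put $\Gamma=\sum_{v'}|\bar v'_j|$, summed over all subexpressions. We have

$$
W_\lambda v'-W_{\bar\lambda}\bar v'=W_\lambda(v'-\bar v')+\lambda_j\,\bar v'_j\,W_{\cdot j},
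$$

where $W_{\cdot j}$ is column $j$ of $W$. Sines and linear combinations are Lipschitz, so induction gives $\sqrt N\,|v'-\bar v'|_N\le R\Gamma$. Hence $|v_j|\le R\Gamma$.

Each $\bar v'_j$ is a linear combination of bounded terms and of fields to which Eq. (A2) applies. Equations (A2) and (4), with Hölder's inequality, now give Eq. (A6).

**Step 3: removing the sines.** Let $\mathcal P$ be the set of expressions that can be approximated, in every seminorm $[\cdot]_{\ell,p}$, by expressions without sines. By Eqs. (A3) and (A5), $\mathcal P$ is closed under linear combinations, products and $W_\lambda$.

Suppose $v\in\mathcal P$ uses no products, and let $T_n$ be the degree-$n$ Taylor polynomial of the sine. Then $T_n(v)\in\mathcal P$. With $n'=n+1-d$, Eq. (A6) gives

$$
\big[(\sin-T_n)^{(d)}(v)\big]_{0,2p}\le\frac{(C_v\sqrt{2pn'})^{n'}}{n'!}\longrightarrow0\qquad(n\to\infty).
$$

By Eq. (A4), $\sin v\in\mathcal P$. Induction shows that $\mathcal P$ contains every product-free expression.

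At $\lambda=\mathbf 1$, an expression without sines is a linear combination of tree vectors, and $\|v\|\le[v]_{0,2}$. Every product-free expression is therefore a limit of such combinations.

**Step 4: Lipschitz functions.** Set $\lambda=\mathbf 1$. If $v$ is local, oddness shows that $s\circ v$ is built from $\mathbf 1$ using $W$ and Lipschitz functions. It remains to check that the $\|\cdot\|$-limits of product-free expressions are closed under these two operations.

For $W$, this follows from $\|Wv\|\le L\|v\|$. For $\psi(v^1,\dots,v^n)$, the Lipschitz property lets us assume that the arguments are themselves product-free.

Given $B\ge1$, choose a trigonometric polynomial $\psi_B$ that is within $1/B$ of $\psi$ on $[-B,B]^n$ and is bounded by $CB$ everywhere. One exists by periodic extension and the Weierstrass theorem. The vector $\psi_B(v^1,\dots,v^n)$ is product-free, since it is a linear combination of sines of affine combinations of the arguments.

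Outside the cube, the error at neuron $i$ is at most $C\max_l|v_i^l|$. The fourth moments are bounded by Eq. (A6), so the total error in $\|\cdot\|$ is $O(1/B)$. ∎

## Appendix B: Proof of Lemma 3

Put $p_j=\pi(j+\frac12)$ for $j\ge0$. The function tanh has a simple pole of residue one at each point $ip_j$.

**Pulse.** The residue of $f_d$ at $ip_j$ is $(-1)^dd!\,(a-ip_j)^{-d-1}$. The derivative of a meromorphic function has no residues. The polynomial $\sum_d\gamma_d(-1)^dd!\,z^{d+1}$ therefore vanishes at the infinitely many points $z=(a-ip_j)^{-1}$, so every $\gamma_d$ is zero.

**Release.** Let $\vartheta=u\,d/du$ and $q(u)=\tanh(u)/u$. Then $u^{d-1}\phi^{(d)}=Q_d(\vartheta)q$ for a monic polynomial $Q_d$ of degree $d$. Hence $f=\sum_d\gamma_df_d$ equals $Q(\vartheta)q$ for some polynomial $Q$, and it suffices to prove $Q=0$.

For $n\ge1$, the function $\vartheta^nq$ is $O(u^2)$ at zero and $O(1/u)$ at infinity. The series

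$$
\Sigma(u)=\sum_{j\in\mathbb Z}(\vartheta f)(r^ju)
$$

thus converges absolutely to a continuous function of $u>0$.

If $f=\nabla h$, then $\vartheta f=\nabla(\vartheta h)$. The series then telescopes for every $u$ whose orbit avoids the poles of $h$, which excludes only countably many $u$. The function $\vartheta h\in\mathbb F$ has limits at $0^+$ and at $+\infty$, and these are finite because the series converges. Hence $\Sigma$ is constant.

For every real $\omega\ne0$ with $r^{i\omega}=1$, it follows that

$$
0=\int_r^1\Sigma(u)\,u^{i\omega}\frac{du}u=\int_0^\infty(\vartheta f)\,u^{i\omega}\frac{du}u=Q(-i\omega)\int_0^\infty q'(u)\,u^{i\omega}\,du,
$$

where the last step is integration by parts. The partial fractions $q(u)=\sum_j2/(u^2+p_j^2)$ and the beta integral give

$$
\int_0^\infty q'(u)\,u^{i\omega}\,du=-\frac{\pi\omega}{\sinh(\pi\omega/2)}\sum_{j\ge0}p_j^{\,i\omega-2}.
$$

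The last sum is nonzero. Its first term outweighs all the others, because $\sum_{j\ge1}(2j+1)^{-2}=\pi^2/8-1<1$. Thus $Q$ has infinitely many roots, and $Q=0$. ∎

## Appendix C: A local decoder

Under the hypotheses of Theorem 2, we show that each condensed pattern is a limit of local vectors. Such limits are closed under $J$ and under odd Lipschitz functions. By induction on $\mu$, we may therefore use the vector

$$
b=s-\sum_{\nu<\mu}m_\nu\xi^\nu .
$$

By truncating and renormalizing $\rho$, we may also assume that it is bounded above and bounded away from zero.

**A null vector.** For constants $0<\eta<B$, consider the compact convex set

$$
E=\big\{z\in\mathbb R^N:\ z\perp\xi^1,\dots,\xi^k,\quad\eta\le\xi_i^\mu(z_i+b_i)\le B\ \text{ for all }i\big\}.
$$

We claim that, for suitable $\eta$ and $B$, the set $E$ meets $\ker J$ with probability tending to one.

We use Theorem I(b) of Ref. [16] in the following form. For a nonempty compact convex set $E\subset\mathbb R^N$ that does not contain zero, define the statistical dimension

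$$
\mathrm{sdim}(E)=\mathbb E\Big(\sup_{z\in E}\frac{\gamma\cdot z}{\sqrt{z\cdot z}}\Big)_+^2,\qquad\gamma\sim\mathcal N(0,I_N).
$$

Fix $c>0$. If $\mathrm{sdim}(E)\ge cN$ and $n\le(1-c)\,\mathrm{sdim}(E)$, then the kernel of an $n\times N$ matrix of independent fair signs meets $E$ with probability $1-o(1)$, uniformly in $E$.

To bound the statistical dimension from below, set

$$
V_i=m_\mu\,\rho(\xi_i^\mu\gamma_i)\prod_{\mu<\nu\le k}\Big(1+\frac{m_\nu}{m_\mu}\xi_i^\mu\xi_i^\nu\Big),\qquad Y_i=\xi_i^\mu V_i-b_i .
$$

Since $m_\nu<m_\mu$ in the product, we can fix $\eta$ and $B$ with $2\eta\le V_i\le B-\eta$. Given the patterns, $s_i$ has mean $\sum_\nu m_\nu\xi_i^\nu$. Direct computation then gives

$$
\mathbb E[Y_i\xi_i^\nu]=0\quad(\nu\le k),\qquad\mathbb E[\gamma_iY_i]=m_\mu\,\mathbb E[Z\rho],
$$

and shows that $\mathbb EY_i^2$ is the denominator of Eq. (12).

Let $z$ be the projection of $Y$ onto the orthogonal complement of the condensed patterns. By the law of large numbers, $\max_i|z_i-Y_i|\to0$ in probability. With probability tending to one, therefore, $z\in E$ and

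$$
\frac{\gamma\cdot z}{\sqrt{z\cdot z}}=\sqrt{N\big(\alpha_\mu(\rho)+o(1)\big)} .
$$

Fix $\alpha'\in(\alpha,\alpha_\mu(\rho))$. With probability tending to one over the cue and the condensed patterns, either $0\in E$ or $\mathrm{sdim}(E)\ge\alpha'N$. In the first case the claim is immediate. In the second, apply the quoted theorem to the $P-k$ uncondensed patterns, which are independent of $E$.

**Descent.** Work on $\Omega$, and fix $z\in E\cap\ker J$. For an integer $n\ge1$, put $\Pi=(I-J/L)^n$. Then $0\preceq\Pi\preceq I$ and $\Pi z=z$. Since $\xi^\mu(\xi^\mu)^T/N\preceq J$,

$$
|\Pi\xi^\mu|_N^2\le\|\Pi J\Pi\|_{\rm op}\le\frac L{2n}.
$$

For $\Lambda>0$, consider the convex function $F(v)=\frac\Lambda2|\Pi v|_N^2-\langle b,v\rangle$ on the cube $[-1,1]^N$. Projected gradient descent reads

$$
v^{j+1}=\operatorname{clip}\big(v^j-\Pi^2v^j+b/\Lambda\big),\qquad v^0=0 .
$$

Each iterate is a limit of local vectors. The gradient of $F$ is $\Lambda$-Lipschitz and $|v|_N\le1$ on the cube, so the standard convergence bound [20] gives $F(v^j)-\min F\le\Lambda/(2j)$.

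For every $v$ in the cube, $\langle z,\xi^\mu\rangle=0$ and $\Pi z=z$ imply

$$
\langle b,\xi^\mu-v\rangle=\langle b+z,\xi^\mu-v\rangle+\langle z,\Pi v\rangle\ge\frac\eta2|\xi^\mu-v|_N^2-(B+2)\,|\Pi v|_N .
$$

Here we used $0\le1-\xi_i^\mu v_i\le2$ and $|z|_N\le B+2$. Insert this bound into $F(v^j)-F(\xi^\mu)\le\Lambda/(2j)$ and complete the square in $|\Pi v^j|_N$. The result is

$$
\frac\eta2\,|\xi^\mu-v^j|_N^2\le\frac{(B+2)^2}{2\Lambda}+\frac{\Lambda L}{4n}+\frac\Lambda{2j}.
$$

Choose $\Lambda$ large, and then $n$ and $j$ large, all independently of $N$. The event that no null vector exists contributes nothing in the limit, because $|\xi^\mu-v^j|_N\le2$. Hence $\|\xi^\mu-v^j\|$ can be made arbitrarily small. ∎
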